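# Assembling a Network out of Very Noisy Patches: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— In graph assembly, a network must be rebuilt from small patches whose node identities have been erased. Yartseva, Simões and Grossglauser studied this problem for the triadic-closure model $G(n,p;q)$. Their noisy patches are the 1-hop egonets, with known centers, in which all nodes are retained and each edge survives with probability $s$. They gave the sufficient condition $s^{-3}\log n\ll np\ll n^{1/5}$. We determine how far its dependence on the noise can be improved. For fixed $q\in(0,1)$ and $\delta>0$, and for $\log n\ll np\le n^{1/4-\delta}$, exact assembly has a sharp threshold at**

$$npq^2s=\max\left\{\frac{\log n+4\log(np)}{6-4q},\ \frac{2\log(np)}{\log(1/q)}\right\}.$$

**Below the threshold, every estimator fails with high probability, even if it knows the underlying Erdős–Rényi graph. Above it, an exhaustive-search estimator recovers the graph exactly with high probability. In this range the true noise penalty is therefore $s^{-1}$ rather than $s^{-3}$.**

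## I. Introduction

A network is often known only through the reports of its members. Each member lists its contacts and some of the ties among them, under names that mean nothing outside that report. The reports overlap, so their structure alone may determine the network. Both an analyst and a data owner need to know how incomplete the reports can be before this stops being true.

Yartseva, Simões and Grossglauser [19] proposed the $G(n,p;q)$ model for this question. Its edges are obtained by closing each path of length two in $G(n,p)$ with probability $q$. Their algorithm recognizes an edge in the patches of its two endpoints by comparing subgraphs of common neighbors, called fingerprints. When each edge of each patch survives with probability $s$, their Theorem 12 gives exact assembly for $s\gg(\log n/np)^{1/3}$ and $np\ll n^{1/5}$. They give no converse, and we know of no later bound for this noisy problem.

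Most other work on assembly follows Mossel and Ross [14] and concerns noiseless neighborhoods in Erdős–Rényi graphs [4], [6], [11], [12], [13]. Exchanging the endpoints of two edges is a known obstruction there [13]. Edge-sampling noise is well understood in the related problem of aligning two graphs [5], [15], [18]. Aligning several graphs can be easier than aligning two [2], [17], and converse bounds are given in [3]. In a Gaussian model, Even and Ganassali [8] show that this gain saturates as the number of graphs grows. In these alignment problems all graphs have the same nodes, and the goal is a matching. Here the overlaps between patches are unknown, and every edge of the network must be recovered.

### Main Results and Outline

Let $d=np$. For $\log n\ll d\le n^{1/4-\delta}$, a range that contains that of [19, Theorem 12], we find the critical value of $s$ up to a factor $1+o(1)$ (Theorem 3). It is of order $(\log n)/d$. For example, at $d=n^{1/6}$ the earlier condition requires $s\ge n^{-1/18+o(1)}$, whereas the threshold is $n^{-1/6+o(1)}$.

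The relevant parameter is $\mu=dq^2s$, the mean degree inside a noisy patch. There are two obstructions.

- *Hidden switches.* Replace two edges by two others on the same four nodes. A removed edge can be seen directly in a third patch, on average $\mu$ times. It can also be contradicted in the patch of either endpoint, on average $(1-q)\mu$ times each. The change thus goes unnoticed with probability about $e^{-(6-4q)\mu}$, and the model allows $\Theta(nd^4)$ such changes.
- *Loss of alignment.* If $\mu\log(1/q)<2\log d$, then the unknown ordering of the nodes erases almost all the information in a patch.

The larger part of the proof shows that there is no third obstruction. Fingerprints are of little use for this. At the threshold, the copy of $v$ in the patch of $u$ and the copy of $u$ in the patch of $v$ have only $O(d^{-1}\log^2 n)$ surviving neighbors in common on average. We instead fit many patches at once. We then prove that an assembly which is nearly correct everywhere yields exactly the right graph.

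Several tools are adapted from elsewhere. The counting argument for switches is in the spirit of [10], [17]. The second obstruction is the familiar balance between information and permutation entropy [18], and our estimate for it resembles the second-moment calculation in [16]. Lemma 13 uses an iteration of the weak-regularity type [9]. Following a coarse estimate by a clean-up step is standard in community detection [1].

Sections II and III state the problem and describe the model. Section IV proves the lower bounds, and Section V proves the matching upper bound.

## II. Formal Statement of the Noisy Assembly Problem

*Definition 1 (Master graph):* Let $G_p\sim G(n,p)$ have node set $[n]$. The *community* $C_g$ is the neighborhood of $g$ in $G_p$. On each $C_g$, draw an independent random graph $T_g$ with edge probability $q$. The union $G=\bigcup_g T_g$ has law $G(n,p;q)$. We write $N_u$ for the neighborhood of $u$ in $G$.

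*Definition 2 (Noisy patches):* An *observation* is a pair $(u,xz)$ such that $uxz$ is a triangle of $G$. Each observation is *kept* independently with probability $s$. The *patch* $Y_u$ has node set $N_u$, and $xz$ is an edge of $Y_u$ when $(u,xz)$ is kept. The data are $\mathcal P=([Y_u])_{u\in[n]}$, where brackets denote the isomorphism class.

This is the noise model of [19, Section V], with uniformly random anonymization. We omit the edges at the center. They only mark an independent random subset of the nodes, which an estimator can simulate.

Throughout, $q\in(0,1)$ and $\delta>0$ are fixed, logarithms are natural, and

$$\log n\ll d=np\le n^{1/4-\delta}.\tag{1}$$

The parameters $n,p,q,s$ are known. Put $m=qd$, $\mu=dq^2s$, and

$$\mu_{\rm sw}=\frac{\log(nd^4)}{6-4q},\qquad \mu_{\rm al}=\frac{2\log d}{\log(1/q)},\qquad \mu^*=\max\{\mu_{\rm sw},\mu_{\rm al}\}.$$

*Theorem 3:* Assume (1) and fix $\varepsilon\in(0,1)$.

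1. If $\mu\le(1-\varepsilon)\mu^*$, then $\mathbb P(\hat G=G)\to0$ for every estimator $\hat G=\hat G(\mathcal P,G_p)$.
2. If $\mu\ge(1+\varepsilon)\mu^*$, then $\mathbb P(\hat G=G)\to1$ for some estimator $\hat G=\hat G(\mathcal P)$.

Both terms of $\mu^*$ matter. For $q=1/2$ and $d=n^\gamma$, they cross at $\gamma\approx0.133$.

An estimator can reduce $s$ by deleting further edges. It therefore suffices to prove each bound with equality in the hypothesis on $\mu$. In all proofs we then have $\mu=\Theta(\log n)$ and $s\to0$.

We write w.h.p. for "with probability tending to 1". All asymptotic error terms are deterministic and uniform over the nodes, sets and maps involved. If an estimate holds w.h.p. for every fixed tolerance, then it holds for some tolerance tending to zero. When our estimator tests an approximate relation, it uses a vanishing tolerance for which that relation has been established. Finitely many tolerances are needed, and they are chosen in the order of the text.

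## III. Structure of the $G(n,p;q)$ Model

Two distinct nodes are *close* if some community contains both. The pair is *shared* if at least two communities do. Three distinct nodes are *coherent* if some community contains all three. The lemmas of this section are proved in Appendix VIII.

*Lemma 4:* The following statements hold w.h.p.

- (a) Any two distinct nodes $x,y$ lie together in $O(1)$ communities. There are only $O(1)$ nodes $z$, close to both, for which $x,y,z$ are not coherent.
- (b) A node outside $C_g$ is close to $O(1)$ nodes of $C_g$.
- (c) Each community contains $O(1)$ shared pairs, and each node belongs to $O(1)$ shared pairs.

In particular, two communities meet in $O(1)$ nodes, and $G[C_g]$ differs from $T_g$ in $O(1)$ edges. For a pair of nodes $e$, let $A(e)=\mathbf 1_{\{e\in G\}}-q$.

*Lemma 5:* W.h.p., the following statements hold for all $g,g'$.

- (a) $C_g$ has $(1/2+o(1))d$ nodes of each parity. For each fixed $j$, any $j$ nodes of $C_g$ have $(q^j+o(1))d$ common neighbors in $C_g$.
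- (b) $\left|\sum_{e\subseteq S}A(e)\right|\le d^{7/4}$ for every $S\subseteq C_g$.
- (c) For every $S\subseteq C_g$ and every injection $\sigma:S\to C_{g'}$, we have $\left|\sum A(e)A(\sigma e)\right|\le d^{7/4}$. The sum is over the pairs $e\subseteq S$ that contain a node moved by $\sigma$.

We call the master graph *typical* if the conclusions of Lemmas 4 and 5 hold. Since $u\in C_g$ if and only if $g\in C_u$, each node then lies in $(1+o(1))d$ communities.

A *near-embedding* of one graph into another is an injection, defined on all but $o(d)$ nodes, that preserves adjacency and non-adjacency on all but $o(d^2)$ pairs. It is a *near-isomorphism* if both graphs have $(1+o(1))d$ nodes.

*Corollary 6:* Let $G$ be typical and $S\subseteq C_g$. Every near-embedding of $G[S]$ into $G[C_{g'}]$ moves $o(d)$ nodes. In particular, $g=g'$ if $|S|=\Omega(d)$.

*Proof:* If $t$ nodes move, then the sum in Lemma 5(c) has at least $\binom t2$ terms. All but $o(d^2)$ of its terms are at least $\min(q,1-q)^2$, and the rest are at least $-1$. Hence $t=o(d)$. ∎

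For $u\in C_g$, we call $V_{u,g}=N_u\cap C_g$ a *card* of $u$. It has $(1+o(1))m$ nodes.

*Lemma 7:* Let $\mu=\Theta(\log n)$. Let $Y$ be a random graph on $(1+o(1))m$ nodes with independent edges, each of probability at most $s$. Suppose that every set of $j$ nodes spans $qsj^2/2+o(\mu m)$ edges in expectation. Then, with probability $1-O(n^{-2})$, the graph $Y$ has maximum degree $O(\mu)$ and $(1+o(1))\mu m/2$ edges, and

$$e(Y[S])\le\left(\frac{|S|}{m}+o(1)\right)\frac{\mu|S|}{2}\quad\text{for all } S.\tag{2}$$

For typical $G$, these conclusions hold w.h.p. for all the graphs $Y_u[V_{u,g}]$ at once. By Lemma 4(a), every patch then has maximum degree $O(\mu)$.

## IV. Impossibility Below the Threshold

Part 1 of Theorem 3 follows from two propositions, one for each obstruction.

### A. Hidden Switches

*Proposition 8:* Assume (1). If $\mu\le(1-\varepsilon)\mu_{\rm sw}$, then every estimator $\hat G(\mathcal P,G_p)$ succeeds with probability $o(1)$.

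*Proof:* We may assume that $\varepsilon\le1/4$, that $\mu=(1-\varepsilon)\mu_{\rm sw}$, and that $\hat G$ is deterministic. First condition on a typical master graph.

A *switch* $\xi$ is a 4-cycle of unshared pairs inside one community, whose pairs are alternately edges of $G$ (*red*) and non-edges (*blue*). By Lemmas 4(c) and 5(a), there are $\Theta(nd^4)$ switches. Let $G^\xi$ be obtained by deleting the red pairs and adding the blue ones.

For a node $u$ of the cycle, let $a_u$ be the map on $N_u$ that replaces the red neighbor of $u$ by its blue neighbor. For all other $u$, let $a_u$ be the identity. Let $W_\xi$ be the set of observations $(u,e)$ with $a_u(e)\notin G^\xi$. The switch is *hidden* if no observation in $W_\xi$ is kept.

Every observation in $W_\xi$ comes from a triangle through a red edge. Consider a red edge $ux$, with adjacent blue pairs $uy$ and $xy'$. Let $z$ be a common neighbor of $u$ and $x$ outside the cycle. Then

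- $(z,ux)\in W_\xi$;
- $(u,xz)\in W_\xi$ if and only if $yz\notin G$;
- $(x,uz)\in W_\xi$ if and only if $y'z\notin G$.

By Lemmas 4(a) and 5(a), each red edge contributes $(3-2q+o(1))q^2d$ observations. Hence

$$\mathbb P(\xi\text{ is hidden})=e^{-(6-4q+o(1))\mu}=(nd^4)^{-1+\varepsilon+o(1)}.$$

The number $X$ of hidden switches therefore has mean at least $n^{\varepsilon-o(1)}$.

To bound the variance, fix $\xi$ and sum $\mathbb P(\xi'\text{ hidden}\mid\xi\text{ hidden})$ over the switches $\xi'$ with $W_{\xi'}\cap W_\xi\neq\emptyset$. There are three cases.

1. The switches have no red edge in common. A red edge of $\xi'$ must lie in one of the $O(d)$ triangles through a red edge of $\xi$, so there are $O(d^3)$ choices. As $|W_\xi\cap W_{\xi'}|=O(1)$, their total is at most $d^3(nd^4)^{-1+\varepsilon+o(1)}=o(1)$.
2. They have one red edge in common. There are $O(d^2)$ choices. Using only the other red edge of $\xi'$, their total is at most $d^2(nd^4)^{-(1-\varepsilon)/2+o(1)}=o(1)$.
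3. They have both red edges in common. There are $O(1)$ choices.

Thus $\operatorname{Var}X=O(\mathbb EX)$, and $X\ge n^{\varepsilon/2}$ w.h.p.

Now remove the conditioning. An outcome $\omega=(G_p,T,(Y_u)_u)$, where $T=(T_g)_g$, has probability

$$\mathbb P(G_p)\,\mathbb P(T\mid G_p)\,s^M(1-s)^{3t(G)-M}.$$

Here $M$ counts kept observations and $t(G)$ counts triangles. Given a hidden switch $\xi$, perform it in the relevant $T_g$ and replace each $Y_u$ by $a_u(Y_u)$. This gives an outcome $\omega^\xi$ with master graph $G^\xi$. It has the same $G_p$, the same $\mathcal P$, the same $M$ and the same value of $\mathbb P(T\mid G_p)$.

If $G$ is typical, each of the four pairs has $(q^2+o(1))d$ common neighbors. Then $t(G^\xi)-t(G)=o(d)$, and so $\mathbb P(\omega^\xi)\ge n^{-o(1)}\mathbb P(\omega)$.

Let $\mathcal E$ be the set of outcomes where $G$ is typical, $X\ge n^{\varepsilon/2}$ and $\hat G=G$. The map $(\omega,\xi)\mapsto\omega^\xi$ is injective for $\omega\in\mathcal E$. Indeed, applying $\hat G$ to the data of $\omega^\xi$ returns $G$, and comparing $G$ with $G^\xi$ gives $\xi$ and then $\omega$. Summing over the image gives $n^{\varepsilon/2-o(1)}\mathbb P(\mathcal E)\le1$. ∎

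### B. Loss of Alignment

*Proposition 9:* Assume (1), $\log d=\Theta(\log n)$ and $\mu\le(1-\varepsilon)\mu_{\rm al}$. Then every estimator $\hat G(\mathcal P,G_p)$ succeeds with probability $o(1)$.

The key is that one anonymized card carries almost no information.

*Lemma 10:* Let $\log d=\Theta(\log n)$, $\mu=(1-\varepsilon)\mu_{\rm al}$ and $k=(1+o(1))m$. Let $X\sim G(k,q)$, and let $Y$ keep each edge of $X$ independently with probability $s$. Then the mutual information satisfies $I(X;[Y])\le d^{o(1)}$.

*Proof:* See Appendix IX. ∎

*Proof:* [Proposition 9] Take $\mu=(1-\varepsilon)\mu_{\rm al}$. Condition on a graph $G_p$ that satisfies Lemma 4 and has all degrees $(1+o(1))d$.

For $u\in C_g$, let $X_{u,g}$ be the subgraph of $T_g$ induced by the $T_g$-neighbors of $u$. Let $\tilde Y_{u,g}$ keep each of its edges with probability $s$. We use the same coins as $Y_u$ on unshared pairs, and fresh coins on shared pairs. Given $T$, these samples are independent. Let $\tilde{\mathcal P}$ be the family of their isomorphism classes.

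The order $k$ of $X_{u,g}$ has entropy $O(\log d)$, and it is $(1+o(1))m$ except with probability $O(n^{-2})$. Given $k$, the graph $X_{u,g}$ has law $G(k,q)$ and entropy $O(d^2)$. Conditional independence and Lemma 10 give

$$I(T;\tilde{\mathcal P})\le\sum_{g}\sum_{u\in C_g}I(T;[\tilde Y_{u,g}])\le nd^{1+o(1)}.$$

By Lemma 4, we obtain $Y_u$ from the disjoint union of the $\tilde Y_{u,g}$ by the following edits.

1. Delete all copies of the $O(1)$ nodes $x$ for which $ux$ is shared. Reinsert those in $N_u$, each with its $O(d)$ edges.
2. Correct the $O(d)$ shared pairs that lie in communities containing $u$.
3. Add the kept edges $xz$ for which $u,x,z$ are not coherent. There are $O(d^2)$ candidates, of which $O(d\log n)$ are kept in expectation.

Fix a representative of each isomorphism class. Each node or edge change can then be described with $O(\log n)$ bits. So the conditional entropy is $H(\mathcal P\mid\tilde{\mathcal P})=O(nd\log^2n)$, and

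$$I(G;\mathcal P)\le I(T;\tilde{\mathcal P})+H(\mathcal P\mid\tilde{\mathcal P})\le nd^{1+o(1)}.$$

There are $\Theta(nd^2)$ close unshared pairs, and each is an edge independently with probability $q$. Every value of $G$ thus has probability $e^{-\Omega(nd^2)}$. By Fano's inequality (Appendix VII), the conditional success probability is at most $d^{-1+o(1)}$. ∎

*Proof:* [Theorem 3, part 1] For those $n$ with $\mu_{\rm sw}\ge\mu_{\rm al}$, apply Proposition 8. For the remaining $n$ we have $\log d=\Theta(\log n)$, and Proposition 9 applies. ∎

## V. Assembly Above the Threshold

In this section $\mu=(1+\varepsilon)\mu^*$, and we condition on a typical master graph. In the analysis, we refer to the nodes of a patch by their true names. The result follows from two propositions.

*Proposition 11 (Coarse assembly):* W.h.p., the following can be computed from $\mathcal P$:

- the unordered family of sets $\{C_g\}$;
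- for each $u\in C_g$, a set $Z_{u,g}$ of nodes of $Y_u$ with $|Z_{u,g}\triangle V_{u,g}|=o(d)$;
- a labeling of each $Z_{u,g}$ that is correct at all but $o(d)$ nodes.

*Proposition 12 (Local uniqueness):* Let $\eta=o(1)$ be deterministic. W.h.p., there is no graph $G'\ne G$ on $[n]$, with neighborhoods $N'_u$, that admits bijections $a_u:N_u\to N'_u$ for all $u$ such that:

- (A1) $a_u$ maps every edge of $Y_u$ to an edge of $G'$;
- (A2) every edge of $G'$ joins close nodes;
- (A3) $a_u$ moves at most $\eta d$ nodes of each card of $u$, and every node sends at most $\eta d$ edges of $G'\setminus G$ into each community.

Both proofs use the inequality

$$\mu^*\ge\frac{\log d}{1-q}.\tag{3}$$

For $q\ge1/2$ it holds because $\log(1/q)\le2(1-q)$. For $q\le1/2$ it holds because $\mu_{\rm sw}\ge8\log d/(6-4q)$ and $6-4q\le8(1-q)$.

### A. Coarse Assembly

A *template* is a graph $F$ on $\{1,\dots,k\}$, with $k=(1+o(1))d$, in which every set $S$ spans $q\binom{|S|}2\pm d^{7/4}$ edges. Each $G[C_g]$ is isomorphic to a template, and there are $2^{O(d^2)}$ templates. The next lemma says that a template which fits the kept edges of a card must also fit its deleted edges.

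*Lemma 13:* For every fixed $\beta>0$ there is $c>0$ with the following property. Fix a card $V=V_{u,g}$ and a template $F$. With probability $1-e^{-\Omega(\mu d)}$, every injection $V\to V(F)$ that maps at least $(1-c)\mu m/2$ edges of $Y_u[V]$ to edges of $F$ also maps at least a fraction $1-\beta$ of the edges of $G[V]$ to edges of $F$.

*Proof:* See Appendix X. ∎

The card and its image span the same number of edges, up to $o(d^2)$. So, as $\beta\to0$, these injections are near-embeddings of $G[V]$. We say that $u$ *fails* for $F$ if the conclusion of Lemma 13 is false for some card of $u$. For fixed $F$ and $\beta$, these events are independent over $u$, and each has probability $e^{-\Omega(\mu d)}$.

*Proof:* [Proposition 11]

*Step 1: Cutting the patches.* A *piece* of $Y_u$ is a set of at most $(1+o(1))m$ nodes that spans at least $(1-o(1))\mu m/2$ edges. By Lemma 7, w.h.p. every card is a piece.

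Conversely, let $Z$ be a piece. Lemma 4 gives $\sum_g|Z\cap V_{u,g}|\le|Z|+O(1)$, and it shows that only $O(|Z|)$ edges in $Z$ lie in no card. Summing (2) over the cards of $u$ gives

$$(1-o(1))\frac{\mu m}2\le\left(\max_g\frac{|Z\cap V_{u,g}|}m+o(1)\right)\frac{\mu m}2 .$$

So $Z$ differs from some card in $o(d)$ nodes. The estimator picks a maximal family of pieces with pairwise intersections smaller than $m/2$. This family contains exactly one piece $Z_{u,g}$ for each card.

All degrees are $O(\mu)$. We may therefore convert an injection of a piece into a template to an injection of its card, or conversely, while affecting only $o(\mu m)$ kept edges.

*Step 2: Finding the shape of each community.* Let $U_1$ and $U_2$ be the odd and the even nodes. Call a template $F$ *$i$-popular* if, for at least $d/3$ nodes $u\in U_i$, the graph spanned by some piece of $Y_u$ is isomorphic to a subgraph of $F$. Each $G[C_g]$ is $i$-popular. We show that, w.h.p., every $i$-popular template is near-isomorphic to some $G[C_g]$.

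For fixed $\beta$, the probability that at least $d/6$ nodes fail for some common template is at most

$$2^{O(d^2)}\left(ne^{-\Omega(\mu d)}\right)^{d/6}=o(1).$$

Hence, w.h.p., each popular $F$ receives near-embeddings $\pi_u$ of cards of at least $d/6$ distinct nodes $u$. By Corollary 6, every partial map $\pi_v^{-1}\pi_u$ moves $o(d)$ nodes. Cards from different communities thus have images that meet in $o(d)$ nodes. Each image has $(q+o(1))d$ nodes, so at most $1/q$ communities occur. One of them, $C_g$, supplies $\Omega(d)$ of the cards.

Fix $j$ and take $j$ of these cards. By Lemma 5(a) and inclusion–exclusion, they cover all but a fraction $(1-q)^j+o(1)$ of the nodes of $C_g$. Likewise, all but a fraction $(1-q^2)^j+o(1)$ of the pairs of $C_g$ lie inside one of them.

After we discard $o(d)$ nodes of $F$, the $j$ maps $\pi_u^{-1}$ agree wherever two are defined. They combine into one map $\phi$ from part of $V(F)$ to $C_g$. Since $F$ has only $(1+o(1))d$ nodes, all but $(2(1-q)^j+o(1))d$ nodes of $C_g$ have exactly one preimage. On these nodes $\phi^{-1}$ agrees with each $\pi_u$. It therefore preserves all but $o(d^2)$ of the covered pairs among them. Letting $j\to\infty$ slowly gives a near-isomorphism.

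By Corollary 6, different communities are not near-isomorphic. The estimator picks a maximal family $\mathcal F_i$ of $i$-popular templates, no two of them near-isomorphic. W.h.p., it consists of one template $F^i_g$ for each $g$. For the analysis, fix near-isomorphisms $\psi^i_g$ from $G[C_g]$ to $F^i_g$, depending only on the master graph and $\mathcal F_i$.

*Step 3: Placing every piece.* Let $u\notin U_i$. Then $Y_u$ is independent of $\mathcal F_i$. By a union bound, w.h.p. no such $u$ fails for any of the $n$ members of $\mathcal F_i$.

The map $\psi_g^i$ loses $o(d^2)$ edges of $G[V_{u,g}]$. By independence and the Chernoff bound, only $o(\mu m)$ of these are kept in $Y_u$, w.h.p. for all such cards at once. The estimator can thus find a template in $\mathcal F_i$, and an injection $\pi_{u,g}$ of $Z_{u,g}$ into it, that maps $(1-o(1))\mu m/2$ kept edges to edges.

Since $u$ does not fail, any such injection is a near-embedding of the card. By Corollary 6, the template must be $F_g^i$, and $\pi_{u,g}$ agrees with $\psi^i_g$ at all but $o(d)$ nodes.

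The estimator next matches $\mathcal F_2$ to $\mathcal F_1$ by near-isomorphisms. By Corollary 6, this pairs $F^2_g$ with $F^1_g$ and carries $\psi^2_g$ to $\psi^1_g$, up to $o(d)$ nodes. We may now drop the superscripts. The centers of the pieces placed in $F_g$ form exactly the set $C_g$.

*Step 4: Naming the nodes.* Label each node $f$ of $F_g$ with a node $v\in C_g$ that minimizes $|N_{F_g}(f)\,\triangle\,\pi_{v,g}(Z_{v,g})|$.

For every $v\in C_g$, the set $\pi_{v,g}(Z_{v,g})$ is within $o(d)$ nodes of $\psi_g(V_{v,g})$. For all but $o(d)$ nodes $x\in C_g$, the set $N_{F_g}(\psi_g x)$ is within $o(d)$ nodes of $\psi_g(V_{x,g})$. Distinct cards in $C_g$ differ in $(2q(1-q)+o(1))d$ nodes, so each such $\psi_g x$ is labeled $x$. Pulling these labels back through $\pi_{u,g}$ gives the required labeling of $Z_{u,g}$. ∎

### B. Local Uniqueness

Put $w=de^{-(1-q)\mu}$ and $\theta=e^{-(3-2q)\mu}$. From (1), (3) and $\mu^*\ge\mu_{\rm sw}$, we obtain

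$$w\le n^{-\varepsilon(1-q)/6},\qquad nd^4\theta^2\le n^{-\varepsilon},\qquad d^4\theta\le n^{-2\delta}.\tag{4}$$

An *arc* is an ordered pair $(u,x)$ with $ux\in G$. It stands for the copy of $x$ in the patch of $u$. An *item* is an edge or an arc.

For each edge $ux$, fix a community $C(ux)$ containing it. Let $D(ux)$ be the set of common neighbors of $u$ and $x$ in that community. We attach to the items the sets of observations

$$W(ux)=\{(z,ux):z\in D(ux)\},\qquad W(u,x)=\{(u,xz):z\in D(ux)\}.$$

For $y\ne u,x$, the evidence against giving the name $y$ to the arc $(u,x)$ is

$$W(u,x;y)=\begin{cases}\{(u,xz)\in W(u,x):yz\notin G\},& y\in C(ux),\\ W(u,x),& y\notin C(ux).\end{cases}$$

By Lemma 4(b), in the second case too all but $O(1)$ of the observations satisfy $yz\notin G$. By Lemma 5(a),

$$|W(ux)|=(1+o(1))q^2d,\qquad |W(u,x;y)|\ge(1-q-o(1))q^2d.$$

Each observation belongs to the sets of at most three items. The sets of two distinct items have at most one observation in common.

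Choose $\alpha\to0$ so slowly that $\alpha\mu\to\infty$ and $\alpha\log(\alpha/\eta)\to\infty$. A set of observations is *thin* if at most $\alpha\mu$ of them are kept. Take $i$ sets of the form $W(ux)$ and $j$ sets of the form $W(u,x;y)$, all attached to distinct items, with $i$ and $j$ bounded. Removing their overlaps and applying the Chernoff bound gives

$$\mathbb P(\text{all are thin})\le n^{o(1)}e^{-i\mu-j(1-q)\mu}.\tag{5}$$

The same bound holds after conditioning on $O(1)$ observations.

We write $x\to_u y$ if $W(u,x;y)$ is thin, and we use three further terms.

- An arc $(u,x)$ is *weak* if $x\to_u y$ for some $y$. This is a union of $O(d)$ distinct events.
- An edge $ux$ is *faint* if $W(ux)$ is thin.
- An edge is *suspect* if it is faint and both of its arcs are weak.

*Lemma 14:* There is a constant $K$ such that the following statements hold w.h.p.

- (a) For each item $\iota$, at most $K$ kept observations $(u,xz)\in W(\iota)$ are such that $(u,x)$ or $(u,z)$ is a weak arc other than $\iota$.
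- (b) Each node lies in at most $K$ suspect edges.
- (c) There is no chain $x_0\to_u x_1\to_u\dots\to_u x_K$ of distinct nodes with $x_{i+1}\in C(ux_i)$ for all $i<K$.

*Proof:* There are at most $n^2$ items. By (5), the expected numbers of configurations with $K$ observations, edges or steps are at most

$$n^{2+o(1)}(ds\cdot w)^K,\qquad n^{1+o(1)}(d^2\cdot d^2\theta)^K,\qquad n^{2+o(1)}w^K,$$

respectively. Since $ds=O(\log n)$, all three vanish for large $K$ by (4). ∎

Now consider any $G'$ and $(a_u)$ satisfying (A1)–(A3). Call the edges of $G\setminus G'$ *red* and those of $G'\setminus G$ *blue*. An arc $(u,x)$ is *moved* if $a_u(x)\ne x$. Both arcs of a red edge are moved. At every node, the red and blue degrees are equal.

The difficulty is that errors can support one another. A wrong label can hide a red edge, and a blue edge can excuse a wrong label. The next lemma controls this effect for all choices of $G'$ at once.

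*Lemma 15:* W.h.p., for all $G'$ and $(a_u)$ satisfying (A1)–(A3), every red edge is faint, and every moved arc $(u,x)$ satisfies $x\to_u a_u(x)$.

*Proof:* Assume the conclusions of Lemma 14. Let $\mathcal N$ consist of the red edges that are not faint and the moved arcs that are not weak. Suppose that $t=|\mathcal N|\ge1$.

The *target* of an arc $(u,x)\in\mathcal N$ is $a_u(x)$. Let $B$ be the set of blue edges incident to a target. A red edge is suspect unless it or one of its arcs lies in $\mathcal N$. By Lemma 14(b) and the equality of red and blue degrees, $|B|\le(K+2)t$. We call $\mathcal N$, its targets and $B$ together the *certificate*. There are $n^{O(t)}$ possible certificates with $|\mathcal N|=t$.

The certificate determines a set $\mathcal O$ of observations. It consists of all $(u,xz)$ such that $u,x,z$ are coherent, $(u,x)\in\mathcal N$, and

$$(u,z)\in\mathcal N\quad\text{or}\quad xz\in\mathcal N\quad\text{or}\quad \{a_u(x),z\}\in B.$$

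Given $(u,x)$, the node $z$ lies in one of $O(1)$ communities. In each of them, (A3) allows at most $\eta d$ values of $z$ for each alternative. For the middle alternative, this is because $a_x$ moves $z$. Hence $|\mathcal O|=O(\eta dt)$.

We now show that many observations in $\mathcal O$ are kept.

- Let $(u,x)\in\mathcal N$ have target $y$. More than $\alpha\mu$ observations $(u,xz)\in W(u,x;y)$ are kept. For all but $O(1)$ of them, $yz\notin G$ and $(u,z)$ is not weak. If $(u,z)$ is moved, then it lies in $\mathcal N$. Otherwise $yz$ is blue by (A1). In both cases the observation lies in $\mathcal O$.
- Let $xz\in\mathcal N$. More than $\alpha\mu$ observations $(u,xz)\in W(xz)$ are kept. For each of them, $a_u$ moves $x$ or $z$, by (A1). With $O(1)$ exceptions the moved arc is not weak, and then the observation lies in $\mathcal O$.

Each observation is counted at most three times, so $\mathcal O$ contains at least $\alpha\mu t/4$ kept observations. For a fixed certificate with $|\mathcal O|=O(\eta dt)$, this has probability at most

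$$\left(\frac{4e|\mathcal O|s}{\alpha\mu t}\right)^{\alpha\mu t/4}\le\big(O(\eta/\alpha)\big)^{\alpha\mu t/4}=n^{-\omega(1)t}.$$

A union bound over certificates and over $t\ge1$ shows that, w.h.p., $\mathcal N$ is empty for every choice of $G'$ and $(a_u)$.

All red edges are then suspect, so all blue degrees are at most $K$. Let $a_u(x)=y\neq x$. For a kept observation $(u,xz)\in W(u,x;y)$, either $yz\in G$, or $yz$ is blue, or $(u,z)$ is moved and hence weak. Each case occurs $O(1)$ times. Thus $W(u,x;y)$ is thin. ∎

*Proof:* [Proposition 12] Assume the conclusions of Lemmas 14 and 15, and suppose that $G'\ne G$.

Let $ux_0$ be red, and iterate $x_{i+1}=a_u(x_i)$ for as long as $x_i\in N_u$. The map $a_u$ is injective and $x_0$ is not in its image. So the orbit never repeats, and it ends at a node $y$ with $uy$ blue. These orbits are disjoint, and they pair the red edges at $u$ with the blue edges at $u$. Following the pairings gives a closed trail of $2k\ge4$ distinct edges, alternately red and blue.

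Consider one passage of the trail through a node $u$, with orbit $x_0,x_1,\dots,y$. Let $j$ be the first index such that $x_{j+1}=y$ or $x_{j+1}\notin C(ux_j)$. In the latter case $W(u,x_j)$ is thin, and so is its subset $W(u,x_j;y)$. In both cases,

$$x_0\to_u\dots\to_u x_j\to_u y,\qquad x_{i+1}\in C(ux_i)\ \text{ for } i<j.$$

Here $j<K$ by Lemma 14(c). Given $u$, $x_0$ and $y$, the possible chains contribute to (5) a total factor

$$\sum_{j<K}(2d)^je^{-(j+1)(1-q)\mu}=O\big(e^{-(1-q)\mu}\big).$$

Different passages use different arcs. Each red edge is faint and has a passage at each end. So any bounded number $r$ of prescribed red edges, with prescribed blue edges on both sides, have all these thin sets with probability at most $n^{o(1)}\theta^r$.

Let $L=\lceil2/\delta\rceil$. If $k>L$, then the trail contains an alternating walk with $L$ red edges that begins and ends with a blue edge. Consecutive nodes are close by (A2), so there are $O(nd^{4L+2})$ candidates. Their total probability is at most $n^{2}(d^4\theta)^L=o(1)$.

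If $2\le k\le L$, then we count the candidate closed trails using Lemma 4(a).

- If some three consecutive nodes are not coherent, choose the middle one last, in $O(1)$ ways. This gives $O(n(d^2)^{2k-2})$ trails.
- Otherwise, each node after the second has $O(d)$ choices. This gives $O(nd^{2k})$ trails.

In all there are $O(nd^{4k-4})$ candidates. By (4), their total probability is at most

$$n^{1+o(1)}d^{4k-4}\theta^k=n^{o(1)}\,(nd^4\theta^2)\,(d^4\theta)^{k-2}\le n^{-\varepsilon+o(1)}.$$

Thus, w.h.p., no such trail exists. ∎

### C. Feasibility of Noisy Assembly

*Proof:* [Theorem 3, part 2] The estimator first computes the coarse assembly of Proposition 11. It then searches for a graph $G'$, and bijections $a_u$ from the nodes of each patch onto $N'_u$, such that:

- (A1) and (A2) hold;
- each $u\in C_g$ has at most $(1+o(1))m$ neighbors of $G'$ in $C_g$;
- $a_u$ agrees with the computed labels at all but $o(d)$ nodes of each $Z_{u,g}$.

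These conditions can be checked from the data and the coarse assembly. The estimator outputs any solution. W.h.p. one exists, because the true assembly is a solution.

In any solution, $a_u$ moves $o(d)$ nodes of each card. So each $u\in C_g$ retains $(1-o(1))m$ of its true neighbors in $C_g$, and it gains only $o(d)$ new ones there. A node outside $C_g$ gains $O(1)$, by (A2) and Lemma 4(b). Hence (A3) holds for some deterministic $\eta=o(1)$, and Proposition 12 gives $G'=G$ w.h.p. ∎

## VI. Discussion

In the range (1), exact assembly requires only logarithmic degrees inside the noisy patches, and Theorem 3 gives the exact constant. The lower bound holds even when $G_p$ is revealed, while the upper bound does not use it. Hiding the community memberships therefore does not shift the threshold.

Assembly does not require any surviving evidence for an individual edge. The expected number of edges for which no observation from any triangle through the edge is kept is $n^{1+o(1)}d^2e^{-3\mu}$. For $d=n^{o(1)}$ and $q<3/4$, this is a positive power of $n$ just above the threshold. Such edges are still recovered, because the patches retain all their nodes and every error must extend to a closed alternating trail.

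Three questions remain open. Our estimator uses exhaustive search, and we do not know how much noise a polynomial-time algorithm can tolerate. We have not treated $d=\Theta(\log n)$, where the uniform estimates of Lemma 5(a) fail. Finally, at $d=n^{1/4}$ and $\mu=\mu_{\rm sw}$ the factor $d^4\theta$ equals 1. Our bounds then no longer favor switches over longer trails, so the threshold may take a different form for denser graphs.

# Appendix

## VII. Useful Results

*Chernoff–Hoeffding bounds* [7]. Let $X$ be a sum of independent Bernoulli variables, with mean $\lambda$. Then $e^{-\lambda}(e\lambda/t)^t$ bounds $\mathbb P(X\ge t)$ for $t\ge\lambda$, and it bounds $\mathbb P(X\le t)$ for $0<t\le\lambda$. A sum of $N$ independent centered variables in $[-1,1]$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2N)}$.

*Fano's inequality.* Suppose that every value of $G$ has probability at most $p_0<1$. Then every estimator based on $\mathcal P$ satisfies

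$$\mathbb P(\hat G=G)\le\frac{I(G;\mathcal P)+\log2}{\log(1/p_0)}.$$

## VIII. Proofs of Lemmas 4, 5 and 7

*Proof:* [Lemma 4] We show that, w.h.p., any two nodes $x,y$, possibly equal, are joined in $G_p$ by $O(1)$ non-backtracking walks of length at most 4.

Let $r=\lceil1/\delta\rceil$ and $2\le\ell\le4$. Consider the paths of length $\ell$ from $x$ to $y$, or the cycles of length $\ell$ through $x$ if $x=y$. The probability that $r$ of them are internally disjoint is at most $(d^\ell/n)^r\le n^{-4}$. So w.h.p. this happens for no $x,y,\ell$.

Then, for given $x,y,\ell$, a maximal internally disjoint family has at most $3r$ interior nodes. Every such path or cycle passes through one of them, where it splits into two shorter paths. Induction on $\ell$ bounds the number of paths and cycles by a constant. Any other non-backtracking walk of length at most 4 consists of the edge $xy$ and a triangle through $x$ or $y$, and these are already bounded.

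The statements of the lemma now follow by counting the walks below, in which $g\ne g'$:

- (a) $x,g,y$ and $x,g,z,g',y$;
- (b) $y,g',z,g$;
- (c) $g,x,g',y,g$ and $x,g,y,g',x$. ∎

*Proof:* [Lemma 5] The community sizes follow from the Chernoff bound, since $d\gg\log n$. Condition on $G_p$. By Lemma 4(c), we may replace $G[C_g]$ and $G[C_{g'}]$ by $T_g$ and $T_{g'}$, at a cost of $O(1)$ in each count. The rest of (a) follows from the Chernoff bound and a union bound over $O(nd^j)$ choices.

In (b) the terms are independent and centered. In (c), discard the $O(d)$ terms with $\sigma e=e$. Each remaining term is a product of two distinct independent centered variables, and each variable occurs in at most two terms. The terms can therefore be split into three classes, each consisting of independent terms.

In both (b) and (c), Hoeffding's inequality gives failure probability $e^{-\Omega(d^{3/2})}$. There are only $n^2e^{O(d\log d)}$ choices of $g,g',S,\sigma$. ∎

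*Proof:* [Lemma 7] The degree bound and the total edge count follow from the Chernoff bound. For (2), fix $\tau>0$ and then a sufficiently small $\zeta>0$. Recall that $qs=\mu/m$.

Any given set exceeds its expected edge count by $\tau\zeta\mu m$ with probability $e^{-\Omega(\mu m)}$. There are at most $2^{2m}$ sets. This proves (2), with tolerance $O(\tau)$, for all sets of size at least $\zeta m$.

A set of size $j<\zeta m$ can span $\tau\mu j$ edges only if $j>\tau\mu$. It does so with probability at most

$$\left(\frac{ej}{2\tau qm}\right)^{\tau\mu j}\le(j/m)^{\tau\mu j/2}.$$

There are at most $(2em/j)^j$ such sets. The sum over $\tau\mu<j<\zeta m$ is $e^{-\Omega(\mu^2)}$. Finally, let $\tau\to0$ slowly. ∎

## IX. Proof of Lemma 10

*Proof:* Let $N=\binom k2$, and let $\pi$ be a uniform permutation of the nodes. Observing $[Y]$ is equivalent to observing a uniformly relabeled copy of $Y$. Given $X$, this copy equals a graph $y$ with probability

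$$\mathbb P_\pi(\pi y\subseteq X)\,s^{e(y)}(1-s)^{e(X)-e(y)}.$$

Its unconditional law is $G(k,qs)$. Both laws are invariant under relabeling $y$, so

$$I(X;[Y])=\mathbb E\log\left(q^{-e(Y)}\mathbb P_\pi(\pi Y\subseteq X)\right)+N\big[q(1-s)\log(1-s)-(1-qs)\log(1-qs)\big].$$

The last term is $O(Ns^2)=O(\log^2n)$. Given $Y$, the pairs outside $Y$ are edges of $X$ independently, each with probability at most $q$. By Jensen's inequality, the first term is at most $\mathbb E\log\Phi(Y)$, where

$$\Phi(Y)=\mathbb E_\pi\, q^{-e(Y\cap\pi^{-1}Y)}.$$

We always have $\log\Phi=O(k^2)$, so the exceptional event of Lemma 7 contributes $o(1)$. Outside that event, $Y$ has maximum degree $\Delta=k^{o(1)}$. Moreover, by (2) and the value of $\mu$, every set $S$ of $j$ nodes satisfies

$$q^{-e(Y[S])}\le k^{(1-\varepsilon)j^2/k+o(j)}.$$

Choose a spanning tree in each component of $Y\cap\pi^{-1}Y$ that has at least two nodes. We bound $\Phi$ by summing over all possible families of such trees.

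The graph $Y$ has at most $k(e\Delta)^j$ subtrees on $j$ nodes. A fixed family of disjoint trees, of orders $j_1,j_2,\dots$, is mapped into $Y$ with probability at most $\prod_i k\Delta^{j_i}(e/k)^{j_i}$. This uses $k(k-1)\cdots(k-J+1)\ge(k/e)^J$. Consequently,

$$\log\Phi(Y)\le\sum_{j=2}^k k^{\,2-j+(1-\varepsilon)j^2/k+o(j)}.$$

For $j\le\sqrt k$ the exponent is $2-(1-o(1))j$, so these terms sum to $k^{o(1)}$. For larger $j$ it is at most $2-\varepsilon j/2$, and those terms sum to $o(1)$. ∎

## X. Proof of Lemma 13

*Proof:* Fix a small constant $\tau>0$. We first construct lists $L(x)\subseteq V(F)$, for $x\in V$, that have bounded size and do not depend on the noise. For an injection $\pi:V\to V(F)$, let $S(\pi)=\{x:\pi(x)\in L(x)\}$. The lists will satisfy, for every $\pi$,

$$\sum_{e\subseteq V,\ e\not\subseteq S(\pi)}A(e)\,\mathbf 1_{\{\pi e\in F\}}\le\tau m^2.\tag{6}$$

Start with empty lists. At step $j$, if some $\pi_j$ violates (6), record $S_j=S(\pi_j)$ and then add $\pi_j(x)$ to $L(x)$ for every $x$. Define a vector $f_j$, indexed by the pairs of $V(F)$, by $f_j(\pi_je)=A(e)$ for $e\subseteq V$ with $e\not\subseteq S_j$. All its other entries are zero. Then $\|f_j\|^2\le m^2$ and $\langle f_j,\mathbf 1_F\rangle>\tau m^2$.

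For $i<j$, let $\sigma=\pi_i^{-1}\pi_j$, and let $D$ be its domain. The inner product $\langle f_i,f_j\rangle$ is the sum of $A(e)A(\sigma e)$ over the pairs $e\subseteq D$ contained in neither $S_j$ nor $\sigma^{-1}(S_i)$. All fixed points of $\sigma$ lie in $S_j$, so every such pair contains a moved node. By inclusion–exclusion, the inner product is a signed sum of four sums of the kind in Lemma 5(c). It is therefore $o(m^2)$.

If the process runs for a fixed number $\ell$ of steps, the Cauchy–Schwarz inequality gives

$$\ell\tau m^2\le\|\mathbf 1_F\|\,\Big\|\sum_{j\le\ell}f_j\Big\|\le dm\sqrt{\ell+o(1)}.$$

So it stops within $\ell=\lceil2/(\tau q)^2\rceil$ steps, and (6) then holds.

Let $\rho(\pi)$ be the fraction of the edges of $G[V]$ that $\pi$ maps to edges of $F$, and write $|S(\pi)|=a|V|$. By Lemma 5(b), the set $S(\pi)$ spans $(qa^2+o(1))m^2/2$ edges of $G$. By (6) and the definition of a template, at most $(q^2(1-a^2)+2\tau+o(1))m^2/2$ other edges are mapped to edges. Hence every injection with $\rho(\pi)<1-\beta$ satisfies

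$$\rho(\pi)\le\rho_a:=\min\{1-\beta,\ q+(1-q)a^2+3\tau/q\}.$$

The number of injections with a given value of $a$ is at most

$$(2\ell)^{|V|}(2d)^{(1-a)|V|}=\exp\big((1-a)m\log d+o(\mu m)\big).$$

Let $\kappa=\min\{\log(1/q),\,2(1-q)\}$. By (3) and $\mu^*\ge\mu_{\rm al}$, we have $2\log d/\mu\le\kappa/(1+\varepsilon)$. We also have

$$\log\big(q+(1-q)a^2\big)\le-\kappa(1-a)\qquad(0\le a\le1).\tag{7}$$

Indeed, the left side is convex on an interval $[0,a_0]$ and concave on $[a_0,1]$, where possibly $a_0=1$. On the concave part it lies below its tangent at 1, which is $-2(1-q)(1-a)$. On the convex part, (7) follows from its validity at both endpoints. From (7) we obtain $\kappa(1-a)\le-\log\rho_a+3\tau/q^2$.

Except with probability $e^{-\Omega(\mu m)}$, the graph $Y_u[V]$ has $M\le(1+c)\mu m/2$ edges. Given $M$, they form a uniform $M$-subset of the edges of $G[V]$. Put $M'=\lceil(1-c)\mu m/2\rceil$. A fixed $\pi$ maps at least $M'$ of them to edges with probability at most $\binom M{M'}\rho(\pi)^{M'}$.

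Summing over the injections with a given $a$ and with $\rho(\pi)<1-\beta$ gives at most $\exp(E_a\,\mu m/2)$, where

$$\begin{aligned}E_a&=\frac{\kappa(1-a)}{1+\varepsilon}+(1-c)\log\rho_a+O\big(c\log(1/c)\big)+o(1)\\&\le-\left(\frac{\varepsilon}{1+\varepsilon}-c\right)\beta+\frac{3\tau}{q^2}+O\big(c\log(1/c)\big)+o(1).\end{aligned}$$

For sufficiently small $\tau$ and $c$, this is at most a negative constant. A union bound over the $|V|+1$ values of $a$ completes the proof. ∎
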